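# Policy Iteration Solves the Dynamic Feature-based Newsvendor at a Factorial Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Each step of Contextual Value Iteration (CVI) for the dynamic feature-based newsvendor solves a single-period feature-based problem. We ask how many such solves policy iteration needs. With i.i.d. features, its worst-case relative error after $K$ steps is $K^{-K+O(K)}$, uniformly over the discount factor and the law of features and demand. The hidden constant depends only on the ratio of backlog cost to holding cost. Our upper and lower bounds agree up to five iterations and a constant factor in that cost parameter. With dependent features, the worst-case rate is geometric, and we find the exact approximation ratio when backlog costs more than holding. For CVI, the worst-case relative error is unbounded at every $K$.

## 1. Introduction

The multi-period newsvendor with i.i.d. demand reduces to a single-period problem, because a myopic order-up-to level is optimal (Veinott 1965). Features break this reduction. Stock bought on a favorable forecast may remain on the shelf through a long run of unfavorable ones, so the single-period feature-based rule (Ban & Rudin 2019) can be poor.

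Xu, Chen & Chen (2023) formulated this dynamic problem with i.i.d. feature-demand pairs and proposed CVI. Each CVI step solves a single-period feature-based problem whose loss includes the current value function. Their optimization error decays as $\gamma^K$, where $\gamma$ is the discount factor, so the guarantee disappears as $\gamma\to1$.

This raises a question. *One single-period problem suffices without features. Does a bounded number suffice with features, however long the horizon?*

We show that it does, using ordinary policy iteration started from the rule that holds no stock. For fixed holding and backlog costs $h,b$, the worst-case number of iterations needed for relative error $\epsilon$ is

$$
(1+o(1))\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)} .
$$

For fixed $\epsilon$ and large $b/h$, it is $(1+o(1))\ln(b/h)/\ln\ln(b/h)$. We need no density, margin or mixing assumption, and no lower bound on demand.

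Independence is essential. With dependent features, the count becomes about $(b/h)\ln(1/\epsilon)$.

## 2. Related Works

For general discounted Markov decision processes, policy iteration (Howard 1960) converges at rate $\gamma^K$. The iteration bounds of Ye (2011) and Scherrer (2016) grow with both the model size and $1/(1-\gamma)$. Without a fixed discount factor it can be very slow (Fearnley 2010), even on deterministic problems (Zhong & Ye 2026). Its interpretation as Newton's method gives superlinear rates under regularity conditions, with model-dependent constants (Puterman & Brumelle 1979, Santos & Rust 2004). Our rate is global and depends on one cost ratio.

In inventory control, feature-dependent base-stock levels can be computed by treating inventory levels or feature values one at a time (Iglehart & Karlin 1962, Chen & Song 2001, Muharremoglu & Tsitsiklis 2008). The number of sequential stages then grows with the instance. Dual-balancing is a 2-approximation under arbitrary demand correlation, whereas the myopic rule can be arbitrarily bad (Levi et al. 2007). Policy gradient methods have guarantees polynomial in the horizon under strong convexity (Chen et al. 2024), and approximate policy iteration performs well empirically (Temizöz et al. 2020). Xie et al. (2024) and Pla et al. (2026) study sample complexity, which is a separate question. We know of no earlier distribution-free, discount-free rate for policy iteration in this model.

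We borrow two ideas. The first is the decomposition into one stopping problem per unit (Axsäter 1990, Muharremoglu & Tsitsiklis 2008). Policy iteration for stopping was studied by Kolodko & Schoenmakers (2006). The second is the trade-off between residual and slope in Radzik's (1992) analysis of Newton's method for fractional optimization. With binary demand our algorithm is that scalar method, and our lower-bound instance makes the trade-off tight. The main new step is to obtain the same rate for a continuum of coupled inventory levels, by means of a tail bound on overstock (Lemma A.2).

Section 3 states the model and Section 4 the algorithm. Section 5 gives the results, Section 6 constructs the hard i.i.d. instances, and Section 7 concludes. The remaining proofs are in the appendices.

## 3. Problem Setting

In period $t$, the seller sees the inventory $Y_t\in\mathbb R$ and a feature $X_t$ in a standard Borel space, and orders $A_t\ge0$. Demand $D_t$ then arrives, and $Y_{t+1}=Y_t+A_t-D_t$. With $q(y)=hy^++by^-$ and $\gamma\in(0,1)$, a policy costs

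$$
V(y,x)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(cA_t+q(Y_{t+1})\big)\,\Big|\,Y_0=y,\ X_0=x\Big].
$$

Let $V^*$ be the infimum over all nonanticipating policies.

We consider two models of the features.

* **I.i.d. features.** The pairs $(X_t,D_t)$ are i.i.d., as in Xu et al. (2023). Here we write $V(y)=\mathbb E V(y,X)$.
* **Markov features.** Given the past, $(D_t,X_{t+1})$ has a law depending only on $X_t$. This includes the i.i.d. model. It also covers arbitrarily correlated exogenous demand, by taking $X_t$ to be the observed history.

We write $(X,D,X')=(X_0,D_0,X_1)$, and $\mathbb E_x,\mathbb P_x$ for conditioning on $X=x$. A *rule* is a bounded measurable function $S\ge0$ of the feature. It orders $(S(X_t)-Y_t)^+$.

## 4. Algorithm

**Algorithm 1** Policy iteration from the empty shelf

1. Set $S_0\equiv0$.
2. For $k=0,1,\ldots$, compute the cost $V_k$ of the rule $S_k$, and let $S_{k+1}(x)$ be the largest minimizer over $z\in\mathbb R$ of
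$$
Q_k(z,x)=cz+\mathbb E_x\big[q(z-D)+\gamma V_k(z-D,X')\big].
$$

Lemma A.1 shows that $Q_k(\cdot,x)$ is convex. Its minimum over $z\ge y$ is therefore attained at $\max\{y,S_{k+1}(x)\}$, so Algorithm 1 is exactly Howard's policy iteration.

With i.i.d. features, only the one-dimensional function $V_k(y)$ enters the update. Each update is then a single-period feature-based newsvendor problem with the loss $q+\gamma V_k$.

CVI solves the same kind of problem, but replaces policy evaluation by one application of the Bellman operator. Starting from $V^0=0$, it computes

$$
V^{k+1}(y)=\mathcal TV^k(y):=\mathbb E\min_{z\ge y}\Big\{c(z-y)+\mathbb E_X\big[(q+\gamma V^k)(z-D)\big]\Big\}.
$$

## 5. Analysis

Put $\beta=b/h$, $\kappa=1+\beta$ and $\tau=b/(b+h)$. For $n\ge1$ and $s>1$, define

$$
\rho_n(s)=\big(1-s^{-1/n}\big)^n\le\Big(\frac{\ln s}{n}\Big)^n,
\qquad
\lambda_n(s)=\frac{\rho_n(s)}{1-\rho_n(s)} .
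$$

**Assumption 5.1.** We have $h>0$, $c\ge0$ and $b>c(1-\gamma)$. Demand lies in $[0,M]$ for some finite $M>0$.

The bound $M$ appears in none of the results.

**Theorem 5.2.** *Under Assumption 5.1 with i.i.d. features, for every $K\ge5$,*

$$
\|V_K-V^*\|_\infty\le\lambda_{K-4}(45\kappa)\,V^*(0),
$$

*where the norm is over $y\in\mathbb R$.*

**Remark:** Appendix A contains the proof.

The theorem holds for every i.i.d. law. In particular, it applies to the estimated environment of Xu et al. (2023), where it gives an optimization error in place of their $\gamma^K$ term. We do not address the statistical error.

The dependence on both $K$ and $\kappa$ is necessary.

**Theorem 5.3.** *Let $c=0$. For every $K\ge1$, $h,b>0$ and $\gamma\in(0,1)$, there is an i.i.d. instance with binary demand and $K+2$ feature values such that*

$$
V_K(0)-V^*(0)\ge\lambda_{K+1}\Big(\frac1{1-\gamma\tau}\Big)V^*(0)>0 .
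$$

Since $1/(1-\gamma\tau)\to\kappa$ as $\gamma\to1$, the worst-case relative error lies between $\lambda_{K+1}(\kappa)$ and $\lambda_{K-4}(45\kappa)$.

**Corollary 5.4.** *Let $K^*(\epsilon,\kappa)$ be the least $K$ for which $\|V_K-V^*\|_\infty\le\epsilon V^*(0)$ on all i.i.d. instances satisfying Assumption 5.1 with $1+b/h=\kappa$. Then*

$$
K^*\sim\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\quad(\epsilon\to0,\ \kappa\text{ fixed}),
\qquad
K^*\sim\frac{\ln\kappa}{\ln\ln\kappa}\quad(\kappa\to\infty,\ \epsilon\text{ fixed}).
$$

*Proof.* For fixed $s>1$, we have $\ln(1/\lambda_n(s))\sim n\ln n$. If instead $s\to\infty$ and $n\sim\theta\ln s/\ln\ln s$, then $ns^{-1/n}=(\ln s)^{1-1/\theta+o(1)}$. In that case $\lambda_n(s)\to0$ for $\theta>1$, and $\lambda_n(s)\to\infty$ for $\theta<1$. Apply Theorems 5.2 and 5.3, noting that $V_K$ is nonincreasing in $K$. ∎

Without independence, the critical fractile $\tau$ governs a geometric rate.

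**Theorem 5.5.** *Under Assumption 5.1 with Markov features, for every $K\ge2$ and all $y,x$,*

$$
V_K(y,x)-V^*(y,x)\le\frac{\tau^{K-1}}{1-\tau^{K-1}}\,V^*(0,x).
$$

*For every $b>h$ and $K\ge2$, no smaller constant holds for all instances and discount factors.*

**Remark:** Appendix B contains the proof.

Thus the exact worst-case approximation ratio from an empty shelf is $1/(1-\tau^{K-1})$ when $b>h$. The upper bound also applies to i.i.d. features, where it is useful for small $K$.

Neither rate holds for CVI.

**Proposition 5.6.** *Fix $K\ge1$, $h,b>0$ and $c=0$. Let $U_K$ be the cost of the rule that is greedy for the CVI iterate $V^K$. Over i.i.d. instances and discount factors:*

*(a) If $V^0=0$, then $U_K(0)/V^*(0)$ is unbounded.*

*(b) If $V^0=V_0$, the initial value of Algorithm 1, then this ratio can exceed $1+\beta/(16(K+\kappa))$.*

## 6. Examples

This section proves Proposition 5.6 and Theorem 5.3 by exact calculation.

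### 6.1. Setup

Take $c=0$, scale costs so that $h=1$, and let $D\in\{0,1\}$. Put $\alpha_x=\mathbb P(X=x,D=0)$ and $\pi_x=\mathbb P(X=x,D=1)$, and extend both additively to sets.

A rule *skips* $B$ if it equals $0$ on $B$ and $1$ elsewhere. Its cost $V$ is constant on $(-\infty,0]$ and linear on $[0,1]$. Let $H$ be the slope of $q+\gamma V$ on $[0,1]$, and let $J=(1-\gamma)V(0)$. Conditioning on the first period gives

$$
H=\frac{1-\gamma b\,\pi(B)}{1-\gamma\alpha(B)},\qquad
J=H\alpha(B^c)+b\,\pi(B)=\frac{1-(1-\gamma\mathbb P(D=0))H}{\gamma}. \tag{1}
$$

Suppose a convex loss has slope $-b$ below $0$ and slope $H>0$ on $[0,1]$. Its greedy rule skips exactly $\{x:H\alpha_x>b\pi_x\}$.

### 6.2. Baseline: CVI

Given $\mu,\bar H>0$, use three features:

* The first has $\alpha=0$ and $\pi=\mu/2$.
* The second has $\alpha=b\mu/(2\bar H)$ and $\pi=\mu/2$.
* The third has $\pi=0$ and carries the remaining mass.

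Stocking only at the first feature gives $J=b\mu/2$. By (1), stocking at the first two gives $J\to b/(2\bar H+b)$ as $\gamma\to1$.

CVI preserves convexity of the loss. Its slopes on $[0,1]$ satisfy

$$
H^{k+1}=1+\gamma\sum_x(H^k\alpha_x-b\pi_x)^+\le1+(1-\mu)H^k .
$$

Its greedy rule stocks at the first two features whenever $H^K\le\bar H$.

For (a), $H^0=1$, so $H^K\le K+1$. Take $\bar H=K+1$, let $\gamma\to1$, and then let $\mu\to0$.

For (b), take $\mu=1/(4(K+\kappa))$ and $\bar H=1/\mu-3b/4$. The initial loss is convex by Lemma A.1. By (1), $1\le H^0\to1/\mu-b$ as $\gamma\to1$. Hence

$$
\limsup_{\gamma\to1}H^K\le1/\mu-b(1-\mu)^K<\bar H .
$$

The limiting ratio of the two costs is $1/(1-b\mu/4)>1+b\mu/4$. This proves Proposition 5.6. ∎

### 6.3. Policy Iteration

Put $r=(1-\gamma\tau)^{1/(K+1)}$ and $\theta=(1-r)/r$. Let $\eta_k=1+\theta+\dots+\theta^k$, with $\eta_{-1}=0$. For features $j=0,\dots,K$, set

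$$
\gamma\alpha_j=r^j(1-r),\qquad b\pi_j=\eta_{j-1}\alpha_j .
$$

Then $\gamma b\pi_j=r^j\eta_j-r^{j+1}\eta_{j+1}$. Consequently, for $0\le k\le K+1$,

$$
1-\gamma\sum_{j<k}\alpha_j=r^k,\qquad 1-\gamma b\sum_{j<k}\pi_j=r^k\eta_k. \tag{2}
$$

At $k=K+1$, this gives $\sum_j\alpha_j=\tau$ and $\sum_j\pi_j<\tau/b=1-\tau$. Give the remaining mass to one more feature, at which $D=1$ surely.

By (1), the rule $S_0$ has $H=\eta_0=1$ and $J=\tau$. A slope $H=\eta_k$, with $k\le K$, makes the next rule skip exactly $\{0,\dots,k\}$. By (1) and (2), that rule has slope $\eta_{k+1}$. So $S_k$ has slope $\eta_k$ for all $k\le K+1$.

Writing $J_k$ for its normalized cost, we get

$$
J_K-J_{K+1}=\frac{r^{K+1}\theta^{K+1}}{\gamma}\ge(1-r)^{K+1},\qquad J_K\le\tau\le1 .
$$

Therefore $1-V^*(0)/V_K(0)\ge(1-r)^{K+1}=\rho_{K+1}\big(1/(1-\gamma\tau)\big)$. Also $V^*(0)>0$, because demand is random at feature $1$. Rearranging proves Theorem 5.3. ∎

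## 7. Conclusion

Features destroy the exact reduction of the multi-period newsvendor to one single-period problem. With i.i.d. features, about $\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ such problems restore it up to relative error $\epsilon$, for every horizon and every bounded demand law. Dependence slows the worst-case rate from factorial to geometric.

The results assume zero lead time, linear holding and backlog costs, and exact evaluation and minimization. The lower bounds concern the stated algorithms. We have not optimized the constant 45 or the five-iteration offset.

## A. Proof of Theorem 5.2

Steps 1 and 2 hold for Markov features. Independence enters in Step 3.

The idea is that error survives an iteration only in proportion to the relative fall in an overstock probability. These falls share a total budget of $\ln\kappa+O(1)$, so their product is factorially small.

### Step 1: Decomposing the cost into units

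We may assume $c=0$. Indeed,

$$
\sum_t\gamma^tA_t=-Y_0+\sum_t\gamma^tD_t+(1-\gamma)\sum_t\gamma^tY_{t+1}.
$$

So replacing $(c,h,b)$ by $(0,\ h+c(1-\gamma),\ b-c(1-\gamma))$ preserves the rules $S_k$ and all cost differences. It does not increase $V^*(0,x)$, $\kappa$ or $\tau$.

Let $\Sigma_t=D_0+\dots+D_{t-1}$ and $O_t=y+A_0+\dots+A_t$. Then

$$
q(Y_{t+1})\ge\int_0^\infty\Big(h\,\mathbf 1\{\Sigma_{t+1}\le u<O_t\}+b\,\mathbf 1\{O_t\le u<\Sigma_{t+1}\}\Big)du,
$$

with equality if $O_t\ge0$. The integrand is the cost of *unit* $u$. This unit has position $u-\Sigma_t$ at time $t$, and it is bought when $O_t$ first exceeds $u$.

At position $u\ge0$, the cost of buying now and the cost of waiting with continuation cost $W$ are

$$
C(u,x)=h\sum_{t\ge0}\gamma^t\,\mathbb P_x(\Sigma_{t+1}\le u),
$$

$$
\mathcal AW(u,x)=b\,\mathbb P_x(D>u)+\gamma\,\mathbb E_x[W(u-D,X');\,D\le u].
$$

The rule $S_k$ buys a unit as soon as its position is below $S_k(X_t)$. Since $S_k\ge0$, each unit is backlogged for at most one period. The cost $W_k$ of an unbought unit is thus the unique bounded solution of

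$$
W_k=C\ \text{ on }\{u<S_k(x)\},\qquad W_k=\mathcal AW_k\ \text{ elsewhere}.
$$

By Tonelli's theorem, with all integrals taken in $u$,

$$
V_k(y,x)=\int_0^{y^+}\!C+\int_{y^+}^\infty W_k,
\qquad
Q_k(z,x)=\int_0^zC+\int_z^\infty\mathcal AW_k\quad(z\ge0). \tag{3}
$$

For $z<0$, the function $Q_k$ has slope $-b$.

Any policy buys each unit at a stopping time. Charging each unit for at most one period of backlog therefore gives

$$
V^*(y,x)\ge\int_0^{y^+}\!C+\int_{y^+}^\infty W^*, \tag{4}
$$

where the optimal stopping cost $W^*\ge0$ is the unique bounded solution of $W^*=\min\{C,\mathcal AW^*\}$.

### Step 2: Proving convexity and monotonicity

Put $G_k=C-\mathcal AW_k$ for $u\ge0$, and $G_k=-b$ for $u<0$. Then $C-W_k=\mathbf 1\{u\ge S_k\}G_k$ for $u\ge0$. Let $q'$ denote the right derivative of $q$. Since $C(u,x)=\mathbb E_x[h+\gamma C(u-D,X');D\le u]$, the function $G_k$ is the fixed point of the $\gamma$-contraction

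$$
F_kG(u,x)=\mathbb E_x\Big[q'(u-D)+\gamma\,\mathbf 1\{u-D\ge S_k(X')\}\,G(u-D,X')\Big]. \tag{5}
$$

**Lemma A.1.** *Every $S_k$ is a rule, and both $Q_k(\cdot,x)$ and $q+\gamma V_k(\cdot,x)$ are convex. Moreover:*

*(i) $G_k\le0$ on $\{u<S_{k+1}\}$ and $G_k\ge0$ on $\{u\ge S_{k+1}\}$;*

*(ii) $W_{k+1}\le\min\{C,\mathcal AW_k\}\le W_k\le b$;*

*(iii) $S_{k+1}\le S_k$ for $k\ge1$.*

*Proof.* Let $\mathcal M$ be the set of bounded measurable functions that are nondecreasing and right-continuous in $u$ and equal $-b$ for $u<0$. It is closed under uniform limits.

The map $F_0$ preserves $\mathcal M$. As a function of $u-D$, its integrand is $-b$ below zero and $h+\gamma G\ge-b$ from zero onward. Hence $G_0\in\mathcal M$. Also $W_0\le b$, since $S_0$ pays only one backlog charge per unit. Bounded demand gives $G_0(u,x)\to h/(1-\gamma)$ as $u\to\infty$, uniformly in $x$.

Suppose $G_k\in\mathcal M$ and $G_k\ge G_0$. By (3), $Q_k$ is convex with right derivative $G_k$. So $S_{k+1}(x)=\sup\{u:G_k(u,x)\le0\}$ is a rule, and (i) holds.

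Take any $G\in\mathcal M$ with $G\ge G_k$. By (i), the function $\mathbf 1\{u\ge S_{k+1}\}G$ is nondecreasing and right-continuous, and

$$
\mathbf 1\{u\ge S_{k+1}\}G\ \ge\ G_k^+\ \ge\ \mathbf 1\{u\ge S_k\}G_k. \tag{6}
$$

It follows that $F_{k+1}G\in\mathcal M$ and $F_{k+1}G\ge F_kG_k=G_k$. The fixed point therefore satisfies $G_{k+1}\in\mathcal M$ and $G_{k+1}\ge G_k$. This completes the induction and proves (iii).

Taking $G=G_{k+1}$ in (6) gives (ii). Finally, $q+\gamma V_k$ has slope $q'+\gamma\mathbf 1\{u\ge S_k\}G_k$, which we have shown to be nondecreasing. ∎

### Step 3: Tracking the residual and a lower bound on $V^*$

From now on features are i.i.d. For $u\ge0$, define the nonnegative functions

$$
\delta_k(u)=\mathbb E\big[(W_k-\min\{C,\mathcal AW_k\})(u,X)\big],\qquad
w_k(u)=\mathbb E\big[(W_k-W_{k+1})(u,X)\big].
$$

Extend both by zero to $u<0$. Unmarked integrals are over $[0,\infty)$. Put

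$$
\Delta_k=\int\delta_k,\qquad e_k=S_k(X)-D,\qquad p_k(u)=\mathbb P(e_k>u).
$$

By (3) and Lemma A.1(i), we have $V_k(y)-\mathcal TV_k(y)=\int_{y^+}^\infty\delta_k\le\Delta_k$. Sum this inequality, with discounting, along any policy of finite cost. The terminal term vanishes because $0\le V_k(y)\le V_k(0)+q(y)/(1-\gamma)$. We obtain

$$
0\le V_k-V^*\le\frac{\Delta_k}{1-\gamma}. \tag{7}
$$

Independence of $X'$ from $(X,D)$ gives $G_k-G_{k-1}=\gamma\,\mathbb E_x[w_{k-1}(u-D)]$. We also have

$$
\delta_k=\mathbb E\big[(\mathbf 1\{u\ge S_{k+1}\}-\mathbf 1\{u\ge S_k\})G_k\big].
$$

For $k\ge1$, these identities yield

$$
w_{k-1}(u)=\delta_{k-1}(u)+\gamma\,\mathbb E\big[\mathbf 1\{u\ge S_k(X)\}\,w_{k-1}(u-D)\big], \tag{8}
$$

$$
\delta_k(u)\le\gamma\,\mathbb E\big[\mathbf 1\{S_{k+1}(X)\le u<S_k(X)\}\,w_{k-1}(u-D)\big]. \tag{9}
$$

Inequality (9) uses $G_{k-1}\le0$ on $\{u<S_k\}$.

Define $P_k\varphi(u)=\gamma\,\mathbb E[\mathbf 1\{e_k\le u\}\varphi(u+D)]$. Expand (8) in its Neumann series and shift the integration variable by $D$ in each term. For every measurable $\varphi\ge0$, this gives

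$$
\int w_{k-1}\varphi=\int\delta_{k-1}\sum_{t\ge0}P_k^t\varphi. \tag{10}
$$

Next let $\ell_k=q+\gamma(V_k-V_k(0))$ and $L_k=\mathbb E\,\ell_k(e_{k+1})$. By (7),

$$
L_k=\mathcal TV_k(0)-\gamma V_k(0)=(1-\gamma)V_k(0)-\Delta_k\le(1-\gamma)V^*(0).
$$

Since $S_k$ minimizes the expected loss $\ell_{k-1}$,

$$
L_k-L_{k-1}\ge\mathbb E\big[(\ell_k-\ell_{k-1})(e_{k+1})\big]=\gamma\int w_{k-1}p_{k+1}.
$$

Also $L_1\ge0$, because $W_1\le C$ makes $V_1$ nondecreasing and hence $\ell_1\ge0$. Summing over $k$,

$$
\sum_{k=2}^K\gamma\int w_{k-1}p_{k+1}\le(1-\gamma)V^*(0). \tag{11}
$$

### Step 4: Bounding the overstock

Let $g(\xi)=\min\{1,\sqrt\xi\}$ and $\xi_k(u)=6\beta p_k(u)$. The following lemma removes all dependence on $\gamma$ and on the demand law.

**Lemma A.2.** *For $k\ge2$ and $u\ge0$, we have $\sum_{t\ge0}P_k^tp_k(u)\le g(\xi_k(u))$.*

*Proof.* Since $p_k\le1-P_k1$, the sum is at most $1$ by telescoping.

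For the square-root bound, let $R(y)=\sum_{t\ge0}\gamma^t\mathbb P(\Sigma_t\le y)$. From $\mathbb P(\Sigma_t\le y)\le\mathbb P(D\le y)^t$, we get $R(y)\,\mathbb P(D>y)\le1$.

Let $m$ be the right derivative of $\ell_{k-1}$, so that $G_{k-1}(z,x)=\mathbb E_x\,m(z-D)$. It equals $-b$ on $(-\infty,0)$. For $y\ge0$, Lemma A.1(ii) and the identity $h+\gamma\mathbb EC(y,X)=hR(y)$ give

$$
m(y)=h+\gamma\,\mathbb E[(C-W_{k-1})(y,X)]\ge\max\{h,\ hR(y)-b\}.
$$

Fix $y\ge0$ with $R(y)>\beta$. Whenever $y<z<S_k(x)$,

$$
0\ge G_{k-1}(z,x)\ge(hR(y)-b)\,\mathbb P_x(z-D\ge y)-b\,\mathbb P_x(D>y).
$$

Letting $z\uparrow S_k(x)$ gives $(R(y)-\beta)\mathbb P_x(e_k>y)\le\beta\,\mathbb P_x(D>y)$. This also holds trivially if $S_k(x)\le y$. Averaging over $x$,

$$
p_k(y)\le\frac{\beta}{R(y)(R(y)-\beta)}\le\frac{\beta}{(R(y)-\beta)^2}. \tag{12}
$$

Let $Z=R(e_k-)$ be the left limit of $R$ at $e_k$. The event $\{Z>r\}$ is the nested union of the events $\{e_k>y\}$ over $y$ with $R(y)>r$. By (12), $\mathbb P(Z>r)\le\beta/(r-\beta)^2$ for $r>\beta$.

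Write $p=p_k(u)$. Dropping the indicators in $P_k$,

$$
\begin{aligned}
\sum_tP_k^tp_k(u)&\le\sum_t\gamma^t\,\mathbb E\,p_k(u+\Sigma_t)\le\mathbb E[Z;\,e_k>u]\\
&\le\beta p+\int_0^\infty\min\{p,\beta/s^2\}\,ds=\beta p+2\sqrt{\beta p}.
\end{aligned}
$$

If $6\beta p\le1$, this is at most $(2+6^{-1/2})\sqrt{\beta p}\le\sqrt{6\beta p}$. ∎

### Step 5: Reducing to a scalar recursion

Set $\rho=\rho_{K-4}(45\kappa)$ and $\lambda=\rho/(1-\rho)$. Define $\Phi_0\equiv1$ and

$$
\psi_n(\xi)=\sup_{0\le s\le1}\big\{(1-s)\Phi_{n-1}(s\xi)-\lambda s\big\},\qquad\Phi_n=g\,\psi_n .
$$

By induction, these functions are nonnegative and nondecreasing. Also $\psi_1\equiv1$.

Put $I_k=\int\delta_k\,\Phi_{K-k}(\xi_{k+1})$, so that $I_K=\Delta_K$. Fix $2\le k\le K$ and let $n=K-k+1$. Then

$$
\begin{aligned}
I_k&\overset{(a)}{\le}\gamma\int w_{k-1}\,(p_k-p_{k+1})\,\Phi_{n-1}(\xi_{k+1})\\
&\overset{(b)}{\le}\int w_{k-1}\,p_k\,\psi_n(\xi_k)+\lambda\gamma\int w_{k-1}p_{k+1}\\
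&\overset{(c)}{\le}\int\delta_{k-1}\,\psi_n(\xi_k)\sum_tP_k^tp_k+\lambda\gamma\int w_{k-1}p_{k+1}\\
&\overset{(d)}{\le}I_{k-1}+\lambda\gamma\int w_{k-1}p_{k+1}.
\end{aligned}
$$

The four inequalities are justified as follows.

* (a) uses (9), a shift by $D$, and the fact that $\Phi_{n-1}(\xi_{k+1}(u))$ is nonincreasing in $u$.
* (b) takes $s=p_{k+1}(u)/p_k(u)$ in the definition of $\psi_n$. The integrands vanish where $p_k(u)=0$.
* (c) uses (10). The factor $\psi_n(\xi_k(u))$ can be pulled out because it is nonincreasing and $P_k$ evaluates functions only at points $u+D\ge u$.
* (d) is Lemma A.2.

Summing over $k$ and applying (11),

$$
\Delta_K\le\int\delta_1\,\Phi_{K-1}(\xi_2)+\lambda(1-\gamma)V^*(0). \tag{13}
$$

### Step 6: Showing that $\psi_{K-1}=0$ on $[0,6\beta]$

Let $N=K-2\ge3$ and $\zeta_1\in[0,6\beta]$. Given $s_1,\dots,s_N\in[0,1]$, put

$$
\zeta_{i+1}=s_i\zeta_i,\qquad g_i=g(\zeta_i),\qquad a_i=(1-s_i)g_{i+1},
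$$

$$
\Pi=\prod_{i=1}^Na_i,\qquad\Gamma=\sum_{i=1}^Ns_i\prod_{j<i}a_j .
$$

Unrolling the recursion gives $\psi_{K-1}(\zeta_1)=\sup_{s_1,\dots,s_N}(\Pi-\lambda\Gamma)$. It therefore suffices to prove $\Pi\le\rho(\Pi+\Gamma)$. We may assume $\Pi>0$, so every $\zeta_i$ is positive. The inequality follows from the next two claims.

**Claim 1.** *The product of any $N-2$ of the $a_i$ is at most $\rho$.*

Let $d_i=\int_{\zeta_{i+1}}^{\zeta_i}g(t)\,dt/t$. Then $d_i\ge g_{i+1}\ln(1/s_i)$. Bernoulli's inequality gives

$$
a_i\le1-s_i^{g_{i+1}}\le1-e^{-d_i}.
$$

Moreover,

$$
\sum_id_i\le\int_0^{6\kappa}g(t)\,\frac{dt}t=2+\ln(6\kappa)\le\ln(45\kappa).
$$

The function $\ln(1-e^{-d})$ is increasing and concave, and $N-2=K-4$. Jensen's inequality proves the claim.

**Claim 2.** *For some $j\le N-1$, we have $a_ja_{j+1}\le\Pi+\Gamma$.*

Set $T_{N+1}=1$ and $T_i=s_i+(1-s_i)g_{i+1}T_{i+1}$. Then $T_1=\Pi+\Gamma$. Each $T_i$ lies in $[0,1]$ and satisfies $T_i\ge\max\{s_i,\ g_{i+1}T_{i+1}\}$.

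If $\zeta_{N-1}\ge1$, then $T_1\ge g_Ng_{N+1}\ge a_{N-1}a_N$. Otherwise, let $j\le N-1$ be the first index with $\zeta_j<1$. Then

$$
T_1\ge g_jT_j\ge g_js_j\ge\zeta_{j+1}\ge g_{j+1}g_{j+2}\ge a_ja_{j+1}.
$$

This proves the claim.

The integral in (13) is therefore zero, so $\Delta_K\le\lambda(1-\gamma)V^*(0)$. Together with (7), this proves Theorem 5.2. ∎

## B. Proof of Theorem 5.5

We use Steps 1 and 2 of Appendix A, including the reduction to $c=0$.

### Step 1: Proving the upper bound

Let $\theta_k=1-\tau^{k-1}$. We show by induction that $W^*\ge\theta_kW_k$. This is trivial for $k=1$.

For $k\ge2$, let $\sigma=\sup(\theta_kW_k-W^*)^+$, and fix $(u,x)$. If $W^*=C$ at this point, then $\theta_kW_k\le W^*$ by Lemma A.1(ii). Suppose instead that $W^*=\mathcal AW^*$.

If $u\ge S_k(x)$, then $W_k=\mathcal AW_k$, so $\theta_kW_k-W^*\le\gamma\sigma$.

If $u<S_k(x)$, then $G_{k-1}(u,x)\le0$. By (5) and $W_{k-1}\le C$, this implies $\mathbb E_xq'(u-D)\le0$. Equivalently, $\mathbb P_x(D\le u)\le\tau$. Hence

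$$
\nu:=b\,\mathbb P_x(D>u)\ge(1-\tau)b,\qquad
\omega:=\gamma\,\mathbb E_x[W_{k-1}(u-D,X');D\le u]\le\tau b .
$$

In particular, $\omega\le\tau(\nu+\omega)$. The induction hypothesis and Lemma A.1(ii) now give

$$
W^*\ge\nu+\theta_{k-1}\omega\ge\theta_k(\nu+\omega)=\theta_k\,\mathcal AW_{k-1}\ge\theta_kW_k .
$$

These cases show that $\sigma\le\gamma\sigma$, so $\sigma=0$. By (3) and (4),

$$
V_K(y,x)-V^*(y,x)\le\int(W_K-W^*)\le(\theta_K^{-1}-1)\int W^*\le(\theta_K^{-1}-1)\,V^*(0,x).
$$

### Step 2: Proving sharpness

Take $c=0$, $h=1$, $1\le L<b$ and $n=K-1$. Use the features $n,\dots,1,0,\top,\bot$, with the following transitions.

* At $j\ge1$, with probability $1-\tau$ demand is $1$ and the next feature is $\bot$. Otherwise demand is $0$ and the next feature is $j-1$.
* At $0$, demand is $0$. The next feature is $\top$ with probability $1/L$, and $0$ otherwise.
* At $\top$, demand is $1$ and the next feature is $\bot$.
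* The feature $\bot$ is absorbing and has zero demand.

At most one unit is ever demanded, so $G_k>0$ for $u\ge1$. All unit costs are constant in $u\in[0,1)$, and we suppress this argument. For $j\ge1$, equation (5) gives

$$
G_k(j)=\gamma\tau\,\mathbf 1\{S_k(j-1)=0\}\,G_k(j-1).
$$

As $\gamma\to1$, we have $G_0(0)\to L-b<0$. For $\gamma$ near $1$, the rule $S_1$ therefore stocks at all of $0,\dots,n$.

For $k\ge1$, we have $G_k(0)\ge1$. Also, $S_k(j-1)=0$ implies $G_k(j-1)\ge G_{k-1}(j-1)>0$, while $S_k(j-1)=1$ implies $G_k(j)=0$. By induction, $S_k(j)=1$ exactly when $j\ge k-1$.

In particular, $S_K$ stocks at feature $n$. As $\gamma\to1$,

$$
V_K(0,n)\longrightarrow\sum_{i=1}^n\tau^i+\tau^nL=b(1-\tau^n)+\tau^nL .
$$

Stocking only at $\top$ costs at most $b(1-\tau^n)$. Letting $\gamma\to1$ and then $L\uparrow b$ shows that the constant $\tau^n/(1-\tau^n)$ cannot be reduced. ∎
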